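# Provable Filter Pruning for All Inputs: Optimal Dependence on Depth and Image Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of filters that a convolutional network must keep grows with its depth $L$ and the number of pixels $N$. We consider plain and residual networks with $d$ channels between blocks and arbitrarily many filters inside each block, and measure the error $\varepsilon$ relative to a semidefinite Lipschitz certificate. We give a data-free algorithm that selects and reweights filters while preserving the certificate. For any input distribution it keeps $\mathrm{poly}(d/\varepsilon)$ filters per block, whatever the depth and image size. To be accurate on all images at once, it keeps $\tilde O(d^2\varepsilon^{-2}\min\{L,N\})$. We prove that the exponent of $\min\{L,N\}$ is optimal, even if the surviving filters are retrained. The lower bound builds a Reed–Muller decoder into a 1-Lipschitz network. It also bounds description length, so it applies to quantization and distillation. Worst-case pruning is therefore free of depth for fully-connected networks, but costs an essentially linear factor in the depth once weights are shared.

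## 1 Introduction

Removing whole filters makes a network smaller and faster without special hardware. A theory of filter pruning should say how many filters are needed for a given accuracy, and which features of the architecture determine that number.

Liebenwein et al. (2020) gave such a guarantee by sampling filters according to their empirical sensitivity. Their per-layer sample size contains a factor $L^2$, and their guarantee concerns a random input from a distribution satisfying a regularity assumption. They analyze fully-connected layers and pass to convolutions by maximizing sensitivities over patches. They also observe that layers with large spatial dimensions are harder to approximate.

This leaves open whether depth and spatial size are real obstacles. The question matters most when the pruned model must be right on every input, as in safety-critical applications. A pruning decision in a convolutional layer is repeated at every pixel, and a large image has room to exploit the decisions of many layers at once.

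In this paper we answer the question for additive error relative to a Lipschitz certificate. Neither depth nor image size matters for typical inputs. For worst-case inputs the smaller of the two matters, with exponent exactly one.

The upper bounds come from a sampler whose variance in each block is paid for by the energy that the block dissipates. The lower bound comes from images that are codewords of a locally decodable code. As the channels slide past one another, such an image presents an independently chosen bit to each of many layers, at half of the pixels simultaneously. Related work and the origins of our tools are discussed in Appendix A.

## 2 Balanced Filter Pruning

In this section we define the problem, describe the sampler, and state its guarantees. The proofs are in Appendices B and C.

### 2.1 Preliminaries

Let $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$ be a grid of $N$ pixels. A tensor $h$ assigns a vector of channel values $h(\omega)$ to each pixel. We write $|\cdot|$ for the Euclidean norm, and put
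$$\langle h,h'\rangle=\frac1N\sum_{\omega}h(\omega)\cdot h'(\omega),\qquad \|h\|^2=\langle h,h\rangle .$$
An *image* is a tensor $x$ with $|x(\omega)|\le1$ at every pixel.

A network computes $h^0=x$, $h^\ell=F^\ell(h^{\ell-1})$ and $f(x)=h^L$, where
$$F^\ell(h)=A^\ell h+V^\ell a^\ell(h)+c^\ell,\qquad a^\ell(h)=\phi(U^\ell h+b^\ell).$$
Here $A^\ell,U^\ell,V^\ell$ are circular convolutions with $3\times3$ kernels, and biases are constant across pixels. The activation $\phi$ is nondecreasing and 1-Lipschitz. Each $h^\ell$ has at most $d$ channels. The number $\eta^\ell$ of filters in $U^\ell$ is arbitrary, and these are the filters we prune. The case $A^\ell=0$ gives plain networks, and $N=1$ gives fully-connected ones.

**Definition 1 (Certificate).** A network is *$\gamma$-certified* if there are Euclidean seminorms $\|\cdot\|_\ell$ with $\|\cdot\|_0=\gamma\|\cdot\|$ and $\|\cdot\|_L=\|\cdot\|$, and positive diagonal matrices $D^\ell$ acting on channels, such that for all $\ell$ and all tensors $h,a$,
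$$\|A^\ell h+V^\ell a\|_\ell^2+\langle D^\ell a,\,U^\ell h-a\rangle\le\|h\|_{\ell-1}^2. \tag{1}$$

This is the layerwise form of LipSDP (Fazlyab et al., 2019; Pauli et al., 2024). When $h$ is the difference of two inputs and $a$ is the difference of their activations, the inner product is nonnegative. Hence each block is nonexpansive in these seminorms, and $f$ is $\gamma$-Lipschitz. Every network has a certificate for some $\gamma$. Two examples are useful.

- A plain network is certified with $\gamma=\prod_\ell\|U^\ell\|\|V^\ell\|$, because $\|a\|^2+2\langle a,z-a\rangle\le\|z\|^2$.
- Suppose every block has the form
$$F(h)=Sh-U^\top\phi(USh+b),\qquad S\text{ orthogonal},\quad\|U\|\le1, \tag{2}$$
as in the layers of Meunier et al. (2022). Expanding the square gives (1) with the standard norms and $D=2I$. Thus $\gamma=1$ at every depth.

**Pruning Objective** Given $\varepsilon\in(0,1)$ and a set $\mathcal X$ of images, find a network $\hat f$ with few filters in each block such that $\|\hat f(x)-f(x)\|\le\varepsilon\gamma$ for all $x\in\mathcal X$.

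### 2.2 Filter Sensitivity

Fix a block and omit its index. We may assume $D=I$. Indeed, multiply filter $j$ and its bias by $\lambda_j=\sqrt{D_{jj}}$, divide its outgoing weights by $\lambda_j$, and give it the activation $\lambda_j\phi(\cdot/\lambda_j)$. This preserves the function and the slope bounds, and can be undone after pruning.

Each of $U$ and $V$ consists of nine matrices, one per kernel position. Let $E\subseteq\mathbb R^\eta$ be spanned by the columns of those of $U$ and the rows of those of $V$. Then $r=\dim E\le18d$. Let $\Pi$ be the orthogonal projection onto $E$, applied at each pixel, so that $\Pi U=U$ and $V\Pi=V$.

The *sensitivity* of filter $j$ is the leverage score $s_j=\Pi_{jj}$. The sensitivities sum to $r$. Filters with $s_j=0$ have no outgoing weights and are deleted at the outset.

### 2.3 A Balanced Estimator

Call $w\in\mathbb R^\eta_{\ge0}$ *balanced* if $W=\mathrm{diag}(w)$ satisfies $\Pi W\Pi=\Pi$. Let $\bar a$ be the activation of the block when the network input is zero. The pruned block is
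$$\hat F(h)=Ah+VWa(h)+c+V(I-W)\bar a. \tag{3}$$
The last term is constant across pixels, so it is an ordinary bias. Filters with $w_j=0$ disappear.

> **Algorithm 1** BalancedPrune$(\Pi,K)$
>
> 1. Set $\xi_j\gets Ks_j$ for all $j$.
> 2. While $J=\{j:0<\xi_j<1\}$ has more than $r(r+1)$ elements:
>    - Let $\mathcal U=\{u\in\mathbb R^J:\sum_j (u_j/s_j)\,\Pi e_je_j^\top\Pi=0\}$.
>    - Find $\Sigma\succeq0$ of trace one, with range in $\mathcal U$, such that $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$.
>    - Write $\Sigma=\sum_iu^i(u^i)^\top$ with at most $\eta$ terms. Scale the $u^i$ by the largest common factor for which $\xi_J\pm u^i\in[0,1]^J$ and $|u^i|_1\le1$ for all $i$.
>    - Add to $\xi_J$ one of the vectors $\pm u^i$, chosen uniformly.
> 3. Return $w_j=\xi_j/(Ks_j)$.

We run the algorithm independently in each block. It always keeps at most $Kr+r(r+1)$ filters, and the pruned network is always $\gamma$-certified (Lemmas 5 and 6).

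**Theorem 1 (Typical inputs).** *Let $f$ be $\gamma$-certified, let $\varepsilon,\delta\in(0,1)$, and let $K\ge1440\,\varepsilon^{-2}\log(e/\delta)$. For every fixed $x$,*
$$\Pr\big(\|\hat f(x)-f(x)\|\le\varepsilon\gamma\|x\|\big)\ge1-\delta .$$
*Thus $O(d^2+d\,\varepsilon^{-2}\log(e/\delta))$ filters per block suffice.*

The same probability bound follows for $x$ drawn from any distribution. Our main compression theorem covers all inputs simultaneously.

**Theorem 2 (All inputs).** *Let $f$ be $\gamma$-certified and let $\varepsilon,\delta\in(0,1)$. Let $\mathcal X$ be a nonempty set of images, possibly all of them, and put*
$$T=\min\{L,\;N,\;1+\log|\mathcal X|\}.$$
*For a suitable $K$, Algorithm 1 keeps*
$$O\!\left(\frac{d^2\,T}{\varepsilon^2}\log\frac{2T}{\varepsilon\delta}\right)$$
*filters per block, and $\sup_{x\in\mathcal X}\|\hat f(x)-f(x)\|\le\varepsilon\gamma$ with probability at least $1-\delta$.*

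## 3 The Cost of Weight Sharing

We now show that the factor $T$ is needed, even for methods with much more freedom than Algorithm 1.

An *$m$-filter retraining* of a network keeps the maps $A^\ell$ and leaves blocks without filters unchanged. In every other block it chooses at most $m$ filters, their outgoing weights and all biases arbitrarily. It is *$T$-tame* if its parameters have magnitude at most $T^{10}$ and every composition of consecutive blocks is $T^{10}$-Lipschitz. Tameness prevents an unbounded amount of information from being stored in a single real weight. The exponent ten is arbitrary.

**Theorem 3 (Lower bound).** *Fix $\beta\in(0,1)$. For every sufficiently large $T$ there are a family $\mathcal F$ of 1-certified ReLU networks of the form (2), a set $\mathcal X$ of images, and $\varepsilon>0$, with*
$$L,\;N,\;1+\log|\mathcal X|\le T\qquad\text{and}\qquad d,\;1/\varepsilon\le(\log T)^{O(1/\beta)},$$
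*for which the following hold.*

*(a) For some $f\in\mathcal F$, every $T$-tame $m$-filter retraining with error at most $\varepsilon$ on $\mathcal X$ has $m\ge T^{1-\beta}$.*

*(b) Any encoding of the members of $\mathcal F$ from which they can be recovered to error $\varepsilon$ on $\mathcal X$ uses at least $T^{2-\beta}$ bits for some member.*

*(c) There is also a family with $d=O(\log T)$ and $\varepsilon$ an absolute constant, satisfying the same bounds on $L,N,\mathcal X$, for which (a) holds with $m\ge\exp\big(\Omega(\sqrt{\log T/\log\log T})\big)$.*

*These statements remain true if only the spatial average of one output channel must be approximated.*

On these networks Algorithm 1 returns tame retrainings, so Theorems 2 and 3 bound the same quantity. Part (b) needs no tameness and places no restriction on the form of the compressed model. The members of $\mathcal F$ have at most $T^{2+o(1)}$ parameters to begin with, so they are nearly incompressible. Yet Theorem 1 prunes each of them to $\mathrm{polylog}(T)$ filters per block, with failure probability $1/T$ under any input distribution.

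## 4 Results

### 4.1 Summary

The table gives the number of filters per block needed in the worst case over certified networks, suppressing factors polynomial in $d/\varepsilon$.

| Guarantee | Fully-connected | Convolutional |
|---|---|---|
| Random input, constant failure probability | $O(1)$ | $O(1)$ |
| All inputs | $O(1)$ | $\min\{L,N\}^{1\pm o(1)}$ |

### 4.2 Discussion

Our error is additive and scaled by $\gamma$. That of Liebenwein et al. (2020) is entry-wise and relative, and their size bound depends on sensitivity and cancellation parameters. Neither guarantee implies the other. Theorem 3 does not contradict their distributional result.

We prune the filters inside blocks and leave the $d$ connecting channels intact. We treat circular padding and stride one. We do not claim optimal powers of $d$ and $\varepsilon$. At constant accuracy, a gap remains between Theorem 2 and Theorem 3(c). The results are theoretical, and we report no experiments.

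## 5 Conclusion

Balanced sampling prunes certified convolutional networks to a size independent of depth and resolution on any input distribution, and it preserves the certificate. A guarantee on all images costs a factor essentially linear in the smaller of the depth and the number of pixels. This cost comes from weight sharing and is invisible in an analysis of fully-connected layers.

## A Related Work

**Data-dependent compression** The closest work is Liebenwein et al. (2020), which builds on Baykal et al. (2019). Other guarantees use noise stability (Arora et al., 2018), activation covariances (Suzuki et al., 2020), or randomized greedy pruning (El Cheairi et al., 2025). These control the error on a sample or a distribution.

**Uniform compression** Wang et al. (2026) compress fully-connected networks with analytic activations to width $O(\log^{d_{\rm in}}(L/\varepsilon))$, where $d_{\rm in}$ is the input dimension and the constants depend on the network. Rauchwerger et al. (2026) obtain uniform compression through weak regularity. Batson et al. (2012) and Reis and Rothvoss (2026) give linear-size sparsifiers for a single sum of squares or absolute values. We know of no earlier matching bounds on the roles of depth and image size in filter pruning.

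**Tools** Sampling under exact linear constraints is the idea of the cube method (Deville and Tillé, 2004). The covariance condition in Algorithm 1, and its use for Bernstein-type concentration, come from Bansal and Garg (2017) and Bansal (2019). We prove the vector-valued form that we need. Paying for variance with a decrease in squared distance is familiar from the analysis of stochastic gradient methods.

Decoding Reed–Muller codes along lines is classical (see Yekhanin, 2012). Briët et al. (2017) related locally decodable codes to averages of smooth functions that sampling fails to approximate uniformly. Altman (2020) used polynomial interpolation to control progressions with prescribed differences. These ideas motivate Appendix D.

## B Algorithmic and Analytical Details

Throughout this section we fix block $\ell$, normalized so that $D=I$. The first lemma says that the part of the activation outside $E$ is dissipated.

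**Lemma 4.** *For all tensors $a,h$ we have $\|Va\|_\ell\le\|\Pi a\|$ and $\|Uh\|\le2\|h\|_{\ell-1}$. Given $h,h'$, put $z=U(h-h')$ and $\rho=(I-\Pi)(a(h)-a(h'))$. Then*
$$\|F(h)-F(h')\|_\ell^2+\|\rho\|^2\le\|h-h'\|_{\ell-1}^2, \tag{4}$$
$$|\rho_j(\omega)|\le2\sqrt{s_j}\,|z(\omega)|\quad\text{for all }j,\omega. \tag{5}$$

*Proof.* The first two claims follow from (1) at $(0,\Pi a)$ and at $(h,Uh/2)$.

Now let $a=a(h)-a(h')$. The slope bounds give $\langle a,z-a\rangle\ge0$. Since $\Pi z=z$,
$$\langle\Pi a,z-\Pi a\rangle=\langle a,z-a\rangle+\|\rho\|^2\ge\|\rho\|^2 .$$
Thus (1) at $(h-h',\Pi a)$ gives (4).

Every $v\in E$ satisfies $|v_j|\le\sqrt{s_j}|v|$. At each pixel, therefore, $|a_j|\le|z_j|\le\sqrt{s_j}|z|$ and $|(\Pi a)_j|\le\sqrt{s_j}|a|\le\sqrt{s_j}|z|$. This proves (5). ∎

**Lemma 5.** *If $w$ is balanced, then $\hat F$ satisfies (1) with the same seminorms and with $D=W$ on the surviving filters. Moreover,*
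$$\hat F(h)-F(h)=V(W-I)(I-\Pi)(a(h)-\bar a). \tag{6}$$

*Proof.* Given $a$, let $a'=\Pi Wa$. Then $Va'=VWa$ and $\langle a',Uh\rangle=\langle Wa,Uh\rangle$. Balance implies that $\Pi W^{1/2}$ has operator norm at most one, so $\|a'\|^2\le\langle Wa,a\rangle$. Hence (1) at $(h,a')$ implies the pruned inequality at $(h,a)$. Equation (6) follows from (3) and $V(W-I)\Pi=V\Pi(W-I)\Pi=0$. ∎

**Lemma 6.** *Algorithm 1 is well defined and stops after $O(\eta^3)$ steps in expectation. Its output is balanced and has at most $Kr+r(r+1)$ nonzero entries.*

*Proof.* The space $\mathcal U$ has codimension at most $r(r+1)/2$, so $\dim\mathcal U>|J|/2$. Suppose no suitable $\Sigma$ exists. As $\Sigma$ ranges over trace-one positive semidefinite matrices with range in $\mathcal U$, the matrices $2\,\mathrm{diag}(\Sigma)-\Sigma$ form a compact convex set disjoint from the positive semidefinite cone. Separation gives $G\succeq0$ with
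$$u^\top Gu>2u^\top\mathrm{diag}(G)u\quad\text{for all unit }u\in\mathcal U.$$
After adding a small multiple of $I$, we may assume $G\succ0$. Then $\mathrm{diag}(G)^{-1/2}G\,\mathrm{diag}(G)^{-1/2}$ is positive definite, has trace $|J|$, and has more than $|J|/2$ eigenvalues above two. This is impossible.

The scaling factor is maximal. So each step either removes an index from $J$ with probability at least $1/(2\eta)$, or increases $|\xi|^2$ by at least $\eta^{-2}$ in expectation. The total increase is at most $\eta$, which bounds the expected number of steps.

Initially $w=\mathbf1$, and every step preserves $\Pi W\Pi$. Taking traces gives $\sum_j\xi_j=Kr$. At termination, at most $Kr$ coordinates are at least one, and at most $r(r+1)$ lie in $(0,1)$. ∎

The next bound has no multiplicative loss, so it can be iterated over any number of layers.

**Lemma 7.** *Let $p\ge1$ and $H\ge0$. Suppose fixed vectors $X,y_1,\dots,y_\eta$ in a Euclidean space satisfy*
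$$|y_j|\le\frac{KHs_j}{20p}\quad\text{for all }j,\qquad |X|^2+\frac{40p}{K}\sum_j\frac{|y_j|^2}{s_j}\le H^2 .$$
*Then the output of Algorithm 1 satisfies $\mathbb E\,\big|X+\sum_j(w_j-1)y_j\big|^p\le H^p$.*

*Proof.* The case $H=0$ is trivial, so scale to $H=1$. Let $\psi(v)=(1+|v|^2)/2$ for $|v|\le1$, and $\psi(v)=|v|$ otherwise. Its gradient is 1-Lipschitz and has norm at most one. Also $|v|\le e^{\psi(v)-1}$.

Put $g_j=py_j/(Ks_j)$, so that $|g_j|\le1/20$. With $w_j=\xi_j/(Ks_j)$ throughout the walk, define
$$\Psi=p\,\psi\Big(X+\sum_j(w_j-1)y_j\Big)+20\sum_{j:\,Ks_j<1}\xi_j(1-\xi_j)|g_j|^2 .$$
Initially,
$$\Psi\le\frac p2(1+|X|^2)+\frac{20p^2}{K}\sum_j\frac{|y_j|^2}{s_j}\le p.$$

A step $u$ changes $\Psi$ by at most
$$c\cdot u+\tfrac12\Big|\sum_ju_jg_j\Big|^2-M,\qquad M=20\sum_ju_j^2|g_j|^2,$$
where $c$ depends only on the current state and $|c_j|\le|g_j|+20|g_j|^2\le2|g_j|$. Let
$$P=\tfrac12(c\cdot u)^2+\tfrac12\Big|\sum_ju_jg_j\Big|^2.$$
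Since $|u|_1\le1$, both $P$ and $M$ lie in $[0,1]$. Condition on the current state. The covariance of $u$ is a multiple of $\Sigma$, so
$$\mathbb EP\le5\sum_j\mathbb E[u_j^2]\,|g_j|^2=\tfrac14\mathbb EM .$$
Averaging over the sign of $u$ and using $\cosh t\le e^{t^2/2}$ gives
$$\mathbb Ee^{\Delta\Psi}\le\mathbb Ee^{P-M}\le\mathbb E(1+2P)(1-M/2)\le1 .$$
Thus $e^\Psi$ is a nonnegative supermartingale, and $\mathbb Ee^{\Psi-p}\le1$ at termination. The second term of $\Psi$ is nonnegative, so the claim follows. ∎

**Proof of Theorem 1.** We show that for $\lambda\in(0,1]$, $p\ge1$ and $K\ge160p/\lambda^2$,
$$\mathbb E\|\hat f(x)-f(x)\|^p\le(\lambda\gamma\|x\|)^p. \tag{7}$$
Markov's inequality with $\lambda=\varepsilon/3$ and $p=\log(e/\delta)$ then gives the theorem.

Let $h^\ell$ and $\hat h^\ell$ be the original and pruned states on input $x$, and let $\bar h^\ell$ be the original state on input zero. Define
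$$H_\ell^2=\|\hat h^\ell-h^\ell\|_\ell^2+\lambda^2\|h^\ell-\bar h^\ell\|_\ell^2 .$$
Condition on the first $\ell-1$ blocks, and write $h,\hat h,\bar h,H$ for the quantities with index $\ell-1$. Put
$$\rho=(I-\Pi)(a(\hat h)-a(\bar h)),\qquad X=\big(F(\hat h)-F(h),\ \lambda(F(h)-F(\bar h))\big),$$
and $y_j=(V(e_j\rho_j),0)$. Use $\|\cdot\|_\ell$ on both components, modulo its null space. By (6),
$$H_\ell=\Big|X+\sum_j(w_j-1)y_j\Big|.$$

Let $t=\lambda^2/2$, so that $t\|u+v\|^2\le\|u\|^2+\lambda^2\|v\|^2$ in any Euclidean seminorm. This inequality, together with (4) for the pairs $(\hat h,h)$ and $(h,\bar h)$, gives
$$|X|^2+t\|\rho\|^2\le H^2,\qquad t\|\hat h-\bar h\|_{\ell-1}^2\le H^2 .$$
Lemma 4 also gives
$$|y_j|\le\sqrt{s_j}\|\rho_j\|\le4s_jH/\sqrt t,\qquad \sum_j|y_j|^2/s_j\le\|\rho\|^2 .$$
Since $K\ge80p/t$, Lemma 7 applies, and the conditional expectation of $H_\ell^p$ is at most $H_{\ell-1}^p$. Finally, $H_0=\lambda\gamma\|x\|$ and $H_L\ge\|\hat f(x)-f(x)\|$. This proves (7). ∎

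## C Main Compression Theorem

**Proof of Theorem 2.** We show that $K=O(dT\varepsilon^{-2}\log(2T/(\varepsilon\delta)))$ suffices for each of the three possible values of $T$. Lemma 6 then gives the size bound.

*Case $T=1+\log|\mathcal X|$.* Apply Theorem 1 with failure probability $\delta/|\mathcal X|$ and take a union bound.

*Case $T=N$.* Images lie in the unit ball of a space of dimension at most $Nd$. This ball has an $\varepsilon/4$-net of size at most $(12/\varepsilon)^{Nd}$. Apply Theorem 1 on the net with accuracy $\varepsilon/2$ and take a union bound. Both $f$ and $\hat f$ are $\gamma$-Lipschitz, so the error is at most $\varepsilon\gamma$ on the whole ball.

*Case $T=L$.* We first control each block at a single pixel. Set
$$\theta=\frac{\varepsilon^2}{36L},\qquad p=18d\log\frac{17L}{\theta}+\log\frac L\delta,\qquad K=\frac{40p}{\theta}.$$
Fix a block. Let $\bar z$ be its pre-activation on network input zero, which is the same at every pixel. For $z\in E$ define
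$$\alpha(z)=\phi(\bar z+z)-\phi(\bar z),\qquad\rho(z)=(I-\Pi)\alpha(z),\qquad\mathcal E(z)=\Pi(W-I)\alpha(z).$$
The maps $\alpha$ and $\rho$ are 1-Lipschitz. The map $\mathcal E$ is 2-Lipschitz for every balanced $w$, because
$$|\Pi W(\alpha(z)-\alpha(z'))|\le|W^{1/2}(\alpha(z)-\alpha(z'))|\le|W^{1/2}(z-z')|=|z-z'| .$$

By balance, $\mathcal E(z)=\sum_j(w_j-1)y_j$ with $y_j=\rho_j(z)\Pi e_j$. The proof of (5) gives $|y_j|\le2s_j|z|$, and $\sum_j|y_j|^2/s_j=|\rho(z)|^2$. Apply Lemma 7 with $X=0$ and $H=\sqrt\theta|\rho(z)|+\theta|z|$. Markov's inequality gives $|\mathcal E(z)|\le3H$ with probability at least $1-e^{-p}$.

The ball $\{z\in E:|z|\le8L\gamma\}$ has a $\theta\gamma$-net of size at most $(17L/\theta)^{18d}$. Take a union bound over these nets for all $L$ blocks, and use the Lipschitz bounds. With probability at least $1-\delta$, every block satisfies
$$|\mathcal E(z)|\le3\sqrt\theta\,|\rho(z)|+3\theta|z|+8\theta\gamma\qquad\text{whenever }|z|\le8L\gamma. \tag{8}$$

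Assume this event, and let $x$ be any image. Put $z^\ell=U^\ell(h^{\ell-1}-\bar h^{\ell-1})$, computed in the original network. Lemma 4 gives $\|z^\ell\|\le2\gamma\|x\|\le2\gamma$.

The vector $z^\ell(\omega)$ depends on at most $(4L)^2$ input pixels. Setting all other pixels to zero leaves it unchanged and produces an image of norm at most $4L/\sqrt N$. Applying the last bound to this image gives $|z^\ell(\omega)|\le8L\gamma$. Hence (8) applies at every pixel.

Write $\rho^\ell(\omega)=\rho(z^\ell(\omega))$. Taking root mean squares in (8) and using Lemma 4,
$$\|\hat F^\ell(h^{\ell-1})-F^\ell(h^{\ell-1})\|_\ell\le3\sqrt\theta\,\|\rho^\ell\|+14\theta\gamma .$$
Summing (4) over the blocks gives $\sum_\ell\|\rho^\ell\|^2\le\gamma^2$. The pruned blocks are nonexpansive by Lemma 5, so the output error is at most the sum of the block errors. By Cauchy–Schwarz,
$$\|\hat f(x)-f(x)\|\le3\gamma\sqrt{\theta L}+14\gamma\theta L\le\varepsilon\gamma. \qquad∎$$

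## D Lower Bound for CNNs

We build networks that store a $k\times n$ table of bits, with one row in each of $k$ blocks. An image specifies a column and an arbitrary subset of the rows. The network then approximately sums the selected entries. All images have shape $1\times N$, and $\phi$ is the ReLU.

### D.1 A code that can be read by shifting

Let $Q$ be an odd prime, $1\le g\le Q-1$, and $\nu\ge1$. Define
$$Y=\Big\{y\in\mathbb Z_{\ge0}^\nu:\sum_iy_i\le g\Big\},\qquad k=|Y|=\binom{\nu+g}{\nu}.$$
Every message $s\in\{0,1\}^Y$ is the restriction of a polynomial over $\mathbb F_Q$ of total degree at most $g$. Indeed, the polynomials $\prod_i\binom{y_i}{y'_i}$, for $y'\in Y$, have a unitriangular evaluation matrix on $Y$.

Homogenize to obtain a form $P_s$ of degree $g$ in $\nu+1$ variables with $P_s(1,y)=s_y$. For every $v\in\mathbb F_Q^{\nu+1}$, the polynomial $t\mapsto P_s(v+t(1,y))$ has degree at most $g$, and its coefficient of $t^g$ is $s_y$.

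Put $B=2(\nu+1)Q$ and $N=B^{\nu+1}$. Write each pixel in base $B$ as $\omega=\sum_{i=0}^\nu\omega_iB^i$. With $y_0=1$, define
$$\sigma_s(\omega)=P_s(\omega_0,\dots,\omega_\nu)\in\{0,\dots,Q-1\},\qquad o(y,t)=\sum_{i=0}^\nu(ty_i\bmod Q)B^i .$$
Call $\omega$ *good* if all its digits are less than $B-Q$. The fraction of good pixels is $(1-Q/B)^{\nu+1}\ge1/2$. Adding $o(y,t)$ to a good pixel causes no carries. Consequently, at a good pixel,
$$\big(\sigma_s(\omega+o(y,t))\big)_{t\in\mathbb F_Q} \tag{9}$$
lists the values of a polynomial of degree at most $g$ whose coefficient of $t^g$ is $s_y$.

We use $Q$ groups of channels, indexed by $t$, each initially holding a copy of $\sigma_s$. In one block, each group can be shifted by $-1$, $0$ or $1$ pixels. This is an orthogonal convolution.

Order $Y$ lexicographically, with $y_\nu$ most significant. There are at most $Q^{\nu-i+1}$ consecutive pairs whose most significant difference is in coordinate $i$. For such a pair, every offset changes by less than $B^{i+1}$. Hence there is a schedule of at most
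$$N+\sum_{i=1}^\nu Q^{\nu-i+1}B^{i+1}\le3QN$$
blocks, with distinct times $\ell_y$, such that each pixel holds the tuple (9) at time $\ell_y$.

### D.2 Two ReLU decoders

In each group, represent a symbol $\sigma$ by a vector $\iota(\sigma)$ of norm at most $Q^{-1/2}$. Let $v$ be the representation of (9) at a good pixel, so that $|v|\le1$. We need a fixed function satisfying
$$\Gamma(v)=\sum_{i=1}^{R}c_i\,\phi(u_i\cdot v-b_i)=\mu s_y$$
for every such $v$. We require that $|c_i|\le1$, that $b_i\ge0$, and that each $u_i$ have norm at most $Q^{-1/2}$ on each group. Let $R_0$ bound the number of $i$ with $u_i\cdot v-b_i>-1/4$ at any such $v$.

**Decoder A.** Take $g=Q-1$, $\iota(\sigma)=\sigma Q^{-3/2}$, and $u_i=Q^{-1/2}\mathbf 1$. Then $u_i\cdot v=Z/Q^2$, where $0\le Z<Q^2$ is the integer sum of (9).

The power sum $\sum_{t\in\mathbb F_Q}t^j$ is zero for $j<Q-1$ and $-1$ for $j=Q-1$. So $Z\equiv-s_y\pmod Q$. The piecewise linear interpolant of $\mathbf 1[Z\equiv-1 \bmod Q]$ vanishes at zero and has slope changes of magnitude at most two. It is therefore a combination of the functions $\phi(Z-i)$, $0\le i<Q^2$, with coefficients in $[-2,2]$. This gives
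$$R=R_0=Q^2,\qquad\mu=1/(2Q^2).$$

**Decoder B.** Take $g=(Q-1)/2$ and $\iota(\sigma)=Q^{-1/2}e_\sigma\in\mathbb R^Q$. Let the $u_i$ represent the value lists of all monic polynomials of degree $g$. Put $c_i=1$ and $b_i=3/4$. Distinct polynomials of degree at most $g$ agree on at most $g$ points, so their representations have inner product at most $1/2$. This gives
$$R=Q^g,\qquad R_0=1,\qquad\mu=1/4.$$

### D.3 A large separated family

**Lemma 8.** *Take either decoder and suppose $n=\lfloor k/R\rfloor\ge1$. Put $\varepsilon=\mu^2/(10^6R_0^2)$. There are at least $e^{kn/8}$ networks of the form (2), and a set $\mathcal X$ of at most $n2^k$ images, with the following properties.*

1. *The networks share their depth, which is at most $3QN$, and their maps $A^\ell$. Only the blocks $\ell_y$ have filters, at most $k$ each.*
2. *There are $O(\log 2n)$ channels in addition to the code channels.*
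3. *For any two of the networks, the spatial averages of their last output channels differ by more than $4\varepsilon$ on some $x\in\mathcal X$.*

*Proof.* Choose unit vectors $\zeta_1,\dots,\zeta_n$ in dimension $O(\log2n)$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Each pixel holds the code channels, an address vector, and one accumulator channel. Addresses and accumulators are never shifted.

Put $\kappa=\mu/(4000R_0^2)$ and $\alpha=\kappa/k$. For $j\in[n]$ and $i\in[R]$, let
$$\pi_{ji}=(u_i,\;6\zeta_j,\;-c_i),\qquad |\pi_{ji}|\le7 .$$
Given a table $M\in\{0,1\}^{Y\times[n]}$, the network follows the shift schedule. After the shift at time $\ell_y$, it applies at every pixel the map
$$h\mapsto h-\alpha\sum_{j,i}M_{yj}\,\pi_{ji}\,\phi(\pi_{ji}\cdot h-b_i-6). \tag{10}$$
This block has the form (2), where $U$ has a row $\sqrt\alpha\,\pi_{ji}$ whenever $M_{yj}=1$. There are at most $nR\le k$ rows, and $\|U\|^2\le49\alpha k\le1$.

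The input $x_{s,j}$ holds the representation of $\sigma_s$ in each code group. Its address is $\zeta_j$ at good pixels and zero elsewhere. Its accumulator is zero.

*The trajectory.* Call the state obtained by shifts alone the *ideal* state. At time $\ell_y$ in the ideal state, a filter with address $j$ at a good pixel has pre-activation $u_i\cdot v-b_i\le1$. Every other pre-activation is at most $1+3-6=-2$.

We claim that the true state at every pixel stays within distance $14\kappa R_0\le1/28$ of the ideal state. Suppose this holds up to some time. Pre-activations then differ from their ideal values by at most $1/4$. So no filter is active at a bad pixel. At a good pixel at most $R_0$ filters are active, all with address $j$ and with value at most two.

One application of (10) therefore changes each code group by at most $2\alpha R_0Q^{-1/2}$ at every pixel. It changes the address by at most $12\alpha R_0$ and the accumulator by at most $2\alpha R_0$. Shifts preserve these groupwise bounds. After at most $k$ applications, the deviation at a pixel is at most $2\kappa R_0\sqrt{38}\le14\kappa R_0$. The claim follows by induction.

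*The output.* Evaluated at the ideal state, (10) adds $\alpha M_{yj}\Gamma(v)=\alpha\mu M_{yj}s_y$ to the accumulator of a good pixel. The true increment differs from this by at most $\alpha R_0\cdot7\cdot14\kappa R_0$. The final accumulator $\tau$ therefore satisfies
$$\Big|\tau(\omega)-\frac{\kappa\mu}{k}\sum_yM_{yj}s_y\Big|\le98\kappa^2R_0^2\le\frac{\kappa\mu}{40} \tag{11}$$
at good pixels. It is zero at bad pixels.

*Separation.* By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most an $e^{-kn/8}$ fraction of all tables. Greedy selection gives at least $e^{kn/8}$ tables with pairwise relative distance at least $1/4$.

Any two of them differ in at least $k/4$ entries of some column $j$. After exchanging their names if necessary, at least $k/8$ rows have $M_{yj}=1$ and $M'_{yj}=0$. Let $s$ be the indicator of these rows. By (11), the average accumulators on $x_{s,j}$ differ by at least
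$$\tfrac12\kappa\mu\big(\tfrac18-\tfrac1{20}\big)=\tfrac3{80}\kappa\mu .$$

Finally, halve all inputs and biases. This halves all states and makes the pixel norms of each $x_{s,j}$ at most one. The separation becomes at least $3\kappa\mu/160$, which exceeds $4\varepsilon=4\kappa\mu/250$. ∎

### D.4 Proof of Theorem 3

*Counting retrainings.* In both parameter choices below, $L,d,k,1/\varepsilon\le T$. Suppose every network in Lemma 8 has a $T$-tame $m$-filter retraining with error at most $\varepsilon$. We may assume $1\le m\le T$.

Let $G^1,\dots,G^L$ be the blocks of one retraining, and let $h^\ell$ be its states on an image. Telescoping and tameness give
$$\|h^\ell\|\le T^{10}\Big(1+\sum_i\|G^i(0)\|\Big)=T^{O(1)}.$$
Round its free parameters to multiples of $\lambda\le1$, obtaining blocks $\tilde G^\ell$ and states $\tilde h^\ell$. Telescoping again,
$$\|\tilde h^\ell-h^\ell\|\le T^{10}\sum_{i\le\ell}\|\tilde G^i(\tilde h^{i-1})-G^i(\tilde h^{i-1})\|\le\lambda\,T^{O(1)}\Big(1+\max_{i<\ell}\|\tilde h^i\|\Big).$$
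Take $\lambda=T^{-C}$ for a large absolute constant $C$. By induction on $\ell$, this error is at most $\varepsilon$.

A rounded retraining is specified by $O(kmd\log T)$ bits. By property 3 of Lemma 8, no rounded retraining is within $2\varepsilon$ of two members of the family. Therefore
$$m=\Omega\!\left(\frac{n}{d\log T}\right). \tag{12}$$
Property 3 also shows directly that any encoding with error $\varepsilon$ needs $\Omega(kn)$ bits. Both arguments use only the spatial average of the last channel.

*Parts (a) and (b).* Use Decoder A. Put $q=\lceil8/\beta\rceil$, and for each $\nu$ choose a prime $Q\in[\nu^q,2\nu^q]$. As $\nu\to\infty$,
$$k\ge(Q/\nu)^\nu\ge\nu^{(q-1)\nu},\qquad 3QN=\nu^{(q+1+o(1))\nu}.$$
Take the largest $\nu$ with $3QN\le T$. Then $T=\nu^{(q+1+o(1))\nu}$, so $\nu\le\log T$ and
$$k\ge n\ge T^{1-2/(q+1)-o(1)}\ge T^{1-\beta/3}$$
for large $T$. Moreover, $d=Q+O(\log T)$ and $1/\varepsilon=4\cdot10^6Q^8$, and both are $(\log T)^{O(1/\beta)}$. Since $k\le Q^\nu\le N$, we also have $1+\log|\mathcal X|\le T$. Now (12) gives (a), and the $\Omega(kn)$ bound gives (b).

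*Part (c).* Use Decoder B with $\nu=Q^2$. Then $k\ge(\nu/g)^g\ge(2Q)^g$, so $n\ge2^g$. Also $\log(3QN)=O(Q^2\log Q)$. By Bertrand's postulate, there is a prime $Q=\Theta(\sqrt{\log T/\log\log T})$ with $3QN\le T$. Here $d=O(\log T)$ and $\varepsilon=1/(16\cdot10^6)$. Equation (12) gives (c). ∎

**Algorithm 1 is tame on these networks.** Use the certificate for (2). Every pruned block is 1-Lipschitz by Lemma 5. The bias corrections vanish because no filter is active on input zero. Balance gives $U^\top WU=U^\top U\preceq I$, so a row $u$ with weight $w$ satisfies $w|u|^2\le1$. Its outgoing weights therefore have norm at most $1/|u|\le\alpha^{-1/2}\le T$.

**Skip connections are not needed for part (b).** Let $C=(I-U^\top U)^{1/2}$. The identity $\phi(t)=t+\phi(-t)$ gives
$$v-U^\top\phi(Uv+b)=C^2v-U^\top\phi(-Uv-b)-U^\top b .$$
On bounded inputs, $C^2v=C\phi(Cv+\lambda\mathbf1)-\lambda C\mathbf1$ for large $\lambda$. The matrix obtained by stacking $-U$ and $C$ is an isometry. Hence every member of $\mathcal F$ agrees, on all images, with a plain ReLU network whose convolutions all have operator norm one.
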